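\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{method}{Algorithm}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Nested Averaged\\ Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadimi, Ruszczy\'nski, and Wang proved that their Nested Averaged Stochastic Approximation (NASA) method reaches an $\varepsilon$-stationary point of a constrained composition problem with $\mathcal{O}(1/\varepsilon^2)$ samples. We give a short proof of their theorem. It rests on one observation: the difference of two consecutive search directions is a feasible direction at the projected point. The constraint can then be handled by expanding two squares. No optimal value function is differentiated, no weights of a merit function are tuned, and no recursion is unrolled. The proof covers general stepsizes, gives explicit constants, and halves the lower bound required of the regularization coefficient.
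\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}\ \big\{F(x)=f(g(x))\big\},
\end{equation}
in which $X\subseteq\Rb^n$ is a closed convex set, and $f:\Rb^m\to\Rb$ and $g:\Rb^n\to\Rb^m$ are smooth and possibly nonconvex. Only noisy observations of $g$, $\nabla g$, and $\nabla f$ are available, as happens when both functions are expectations. Stochastic variational inequalities, policy evaluation, and low-rank matrix estimation can be put in this form \cite{GRW}.

Earlier methods for \eqref{prob}, such as that of \cite{WFL}, track $g(x)$ on a faster time scale than the one on which $x$ moves. Ghadimi, Ruszczy\'nski, and Wang showed that one time scale suffices. Their main result \cite[Theorem~2]{GRW} bounds the expected stationarity error of the NASA method after $N$ steps by $\mathcal{O}(1/\sqrt N)$, with one sample per step.

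Two kinds of analysis are in use for such methods. The first is built on the optimal value $\eta(x,z)$ of the projection subproblem, a device due to Ruszczy\'nski \cite{Rus87}. In \cite{GRW}, this function is differentiated, its gradient is shown to be Lipschitz continuous, and it is placed in a merit function whose weights must make a quadratic form definite. The gradient error is then bounded by unrolling its recursion and exchanging double sums. The later analyses in \cite{BGN,CXB,Rus21} also rest on the smoothness of $\eta$, and Mai and Johansson \cite{MJ} use the smoothness of an equivalent conjugate function for a projected heavy ball method.

The second kind combines the descent inequality with a recursion for the gradient error \cite{GRS,Guo}. It is shorter, but it does not give the theorem of \cite{GRW}. In the notation of Section~\ref{s:method}, it needs $a\beta$ to be at least of the order of the Lipschitz constant of $\nabla F$. The theorem has no such requirement, and its choice of $\beta$ does not involve the curvature of $g$ at all.

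We prove the full theorem with the elementary means of the second approach. First, we replace the calculus of $\eta$ by a pathwise inequality, Lemma~\ref{l:path}, obtained by testing the optimality condition of the projection at two points. The quantity that telescopes there equals $-\eta(x^k,z^k)$, so the potential is Ruszczy\'nski's. Our contribution is the direct derivation, which needs no regularity of $\eta$. Secondly, one estimate of the bias serves both for the descent of $F$ and for the gradient error, and one standard lemma handles both running averages. Finally, we solve the resulting scalar inequalities by substitution, as in \cite{CXB} and in the small gain analysis of \cite{OG}. The only condition on $\beta$ that arises is $b\beta>L_g^2L_{\nabla f}$, whereas the hypothesis of \cite{GRW} forces $b\beta>2L_g^2L_{\nabla f}$.

\medskip
\noindent{\bf Notation.} We write $\nabla g$ for the Jacobian of $g$, and $L_\psi$ for a Lipschitz constant of a map $\psi$. The infimum $F^*$ in \eqref{prob} is assumed finite.

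\section{The Method}\label{s:method}

We recall the algorithm of \cite{GRW}. Besides the iterate $x^k$, it keeps an estimate $z^k$ of $\nabla F(x^k)$ and an estimate $u^k$ of $g(x^k)$. Let $\Fc_k$ be the $\sigma$-algebra generated by these three sequences up to index $k$.

\begin{assumption}\label{a:oracle}
The observations $G^{k+1},s^{k+1}\in\Rb^m$ and $J^{k+1}\in\Rb^{m\times n}$ satisfy
\begin{align*}
\Eb[G^{k+1}|\Fc_k]&=g(x^{k+1}), & \Eb[\|G^{k+1}-g(x^{k+1})\|^2|\Fc_k]&\le\sigma_G^2,\\
\Eb[J^{k+1}|\Fc_k]&=\nabla g(x^{k+1}), & \Eb[\|J^{k+1}\|^2|\Fc_k]&\le\sigma_J^2,\\
\Eb[s^{k+1}|\Fc_k]&=\nabla f(u^k), & \Eb[\|s^{k+1}\|^2|\Fc_k]&\le\sigma_s^2,
\end{align*}
and $J^{k+1}$ is independent of $s^{k+1}$ conditionally on $\Fc_k$.
\end{assumption}

The projection subproblem has the solution
\[
\bar y(x,z,\beta)=\argmin_{y\in X}\Big\{\langle z,y-x\rangle+\frac\beta2\|y-x\|^2\Big\},
\]
and its optimality condition reads
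\begin{equation}\label{vi}
\langle z+\beta(\bar y-x),\,y-\bar y\rangle\ge0\qquad\text{for all } y\in X.
\end{equation}

\begin{method}[NASA]\label{alg}
Fix $x^0\in X$, $z^0\in\Rb^n$, $u^0\in\Rb^m$, and $a,b,\beta>0$. For $k=0,1,\dots$, set
\begin{align}
x^{k+1}&=x^k+\tau_kd^k, &&\text{where } d^k=y^k-x^k,\quad y^k=\bar y(x^k,z^k,\beta),\label{x}\\
z^{k+1}&=(1-a\tau_k)z^k+a\tau_kh^{k+1}, &&\text{where } h^{k+1}=[J^{k+1}]^\top s^{k+1},\label{z}\\
u^{k+1}&=(1-b\tau_k)u^k+b\tau_kG^{k+1}.\label{u}
\end{align}
\end{method}

Throughout, the stepsizes $\tau_k>0$ are deterministic, $a\tau_k\le1$, $b\tau_k\le1$, and $x^k\in X$ for all $k$. The last property is automatic if all $\tau_k\le1$, or if $X=\Rb^n$. Note that $d^k$ and $x^{k+1}$ are $\Fc_k$-measurable.

Stationarity is measured, as in \cite{GRW}, by
\[
V(x,z)=\|\bar y(x,z,1)-x\|^2+\|z-\nabla F(x)\|^2 .
\]
The passage from the coefficient $1$ to the coefficient $\beta$ is classical. We include the argument, which follows \cite[Chapter~10]{Beck}.

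\begin{lemma}\label{l:V}
For all $k$, we have $V(x^k,z^k)\le\max(1,\beta^2)\|d^k\|^2+\|z^k-\nabla F(x^k)\|^2$.
\end{lemma}

\begin{proof}
Put $r=\bar y(x^k,z^k,1)-x^k$ and $d=d^k$. By \eqref{vi}, $\langle z^k+r,d-r\rangle\ge0$ and $\langle z^k+\beta d,r-d\rangle\ge0$. Adding these and using the Cauchy--Schwarz inequality, we get
\[
0\ge\langle r-\beta d,r-d\rangle\ge(\|r\|-\beta\|d\|)(\|r\|-\|d\|).
\]
Hence $\|r\|\le\max(1,\beta)\|d\|$.
\end{proof}

\section{Convergence Analysis}

The smoothness hypothesis is that of \cite{GRW}.

\begin{assumption}\label{a:smooth}
The maps $f$, $g$, $\nabla f$, and $\nabla g$ are Lipschitz continuous.
\end{assumption}

Without constraints we would have $\beta d^k=-z^k$, and it would be natural to expand $\|z^{k+1}\|^2$. With constraints we do the same, after subtracting the square of the part of $z^k$ that the projection removes. Put
\[
p^k=z^k+\beta d^k,\qquad \phi_k=\frac{\|z^k\|^2-\|p^k\|^2}{2\beta}.
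\]
Condition \eqref{vi} says that $\langle p^k,y-y^k\rangle\ge0$ for all $y\in X$. The choice $y=x^k$ gives
\begin{equation}\label{zd}
\langle z^k,d^k\rangle\le-\beta\|d^k\|^2,\qquad\text{and so}\qquad \beta\|d^k\|\le\|z^k\|\quad\text{and}\quad\phi_k\ge0 .
\end{equation}

The next lemma is the main step. It holds for arbitrary vectors $h^k$, and may be read as a regret bound against not moving at all, in the spirit of \cite{CMO}.

\begin{lemma}\label{l:path}
Along every path of \eqref{x}--\eqref{z},
\[
\sum_{k=0}^{N-1}\tau_k\Big(\langle h^{k+1},d^k\rangle+\beta\|d^k\|^2\Big)\le\frac{\phi_0}{a}+\frac{a}{2\beta}\sum_{k=0}^{N-1}\tau_k^2\|h^{k+1}-z^k\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{x},
\[
d^{k+1}-d^k=(y^{k+1}-y^k)+\tau_k(x^k-y^k).
\]
Both $y^{k+1}$ and $x^k$ lie in $X$, so $\langle p^k,d^{k+1}-d^k\rangle\ge0$. With $\delta=z^{k+1}-z^k$, we therefore have
\begin{align*}
\|z^{k+1}\|^2-\|z^k\|^2&=2\langle z^k,\delta\rangle+\|\delta\|^2,\\
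\|p^{k+1}\|^2-\|p^k\|^2&\ge2\langle p^k,p^{k+1}-p^k\rangle\ge2\langle p^k,\delta\rangle .
\end{align*}
Subtraction gives $\langle d^k,\delta\rangle\le\phi_k-\phi_{k+1}+\|\delta\|^2/(2\beta)$. Substitute $\delta=a\tau_k(h^{k+1}-z^k)$, sum over $k$, and use \eqref{zd}.
\end{proof}

We also need the usual recursion for a running average \cite{WFL,GRW}. As in \cite{GRS,Guo}, we sum it instead of unrolling it.

\begin{lemma}\label{l:avg}
Suppose that $w^0$ is deterministic and that, for all $k$,
\[
w^{k+1}=(1-\lambda\tau_k)w^k+\lambda\tau_k(v^k+\xi^{k+1}),\qquad 0<\lambda\tau_k\le1,
\]
where $w^k$ and $v^k$ are square integrable and $\Fc_k$-measurable, $\Eb[\xi^{k+1}|\Fc_k]=0$, and $\Eb\|\xi^{k+1}\|^2\le\rho^2$. Then
\[
\sum_{k=0}^{N}\tau_k\Eb\|w^k\|^2\le\frac{\|w^0\|^2}{\lambda}+\sum_{k=0}^{N-1}\Big(\tau_k\Eb\|v^k\|^2+\lambda\rho^2\tau_k^2\Big).
\]
\end{lemma}

\begin{proof}
The noise is orthogonal in expectation to $w^k$ and $v^k$, and $\|\cdot\|^2$ is convex. Thus
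\begin{equation}\label{onestep}
\Eb\|w^{k+1}\|^2\le(1-\lambda\tau_k)\Eb\|w^k\|^2+\lambda\tau_k\Eb\|v^k\|^2+\lambda^2\tau_k^2\rho^2 .
\end{equation}
Sum over $k<N$, divide by $\lambda$, and use $1/\lambda\ge\tau_N$ in the term with $\Eb\|w^N\|^2$.
\end{proof}

We can now state the theorem. Fix $N\ge2$ and let $e^k=u^k-g(x^k)$. The quantities to be bounded are
\[
D=\sum_{k=0}^{N-1}\tau_k\Eb\|d^k\|^2,\qquad
U=\sum_{k=0}^{N-1}\tau_k\Eb\|e^k\|^2,\qquad
Z=\sum_{k=1}^{N}\tau_k\Eb\|z^k-\nabla F(x^k)\|^2 .
\]
We write $S=\sum_{k=0}^{N-1}\tau_k^2$ and $T=\sum_{k=1}^{N-1}\tau_k$, and use the constants
\begin{gather*}
\ell=L_gL_{\nabla f},\qquad L=L_fL_{\nabla g}+\ell L_g,\qquad M=\max(\|z^0\|,\sigma_J\sigma_s),\\
\Delta=F(x^0)-F^*+\frac{\phi_0}{a},\qquad \nu=\Big(\frac{L}{2\beta^2}+\frac{2a}{\beta}\Big)M^2 .
\end{gather*}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:oracle} and \ref{a:smooth} hold, and let $\mu=\beta-L_g^2L_{\nabla f}/b$ be positive.

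\smallskip\noindent
{\rm\bf (a)} The iterates of Algorithm~\ref{alg} satisfy
\begin{align}
\mu D&\le\Delta+\nu S+\tfrac12L_{\nabla f}\big(\|e^0\|^2+b^2\sigma_G^2S\big),\label{D}\\
U&\le(L_g/b)^2D+\big(\|e^0\|^2+b^2\sigma_G^2S\big)/b,\label{U}\\
Z&\le2(L/a)^2D+2\ell^2U+a\sigma_J^2\sigma_s^2S+(1/a-\tau_0)\|z^0-\nabla F(x^0)\|^2 .\label{Z}
\end{align}
In particular, $\max(1,\beta^2)D+U+Z\le C(1+S)$, with $C$ independent of $N$ and of the stepsizes.

\smallskip\noindent
{\rm\bf (b)} If $R\in\{1,\dots,N-1\}$ is independent of the iterates and $P[R=k]=\tau_k/T$, then
\[
\Eb V(x^R,z^R)\le\frac{\max(1,\beta^2)D+Z}{T},\qquad \Eb\|g(x^R)-u^R\|^2\le\frac UT,
\]
and both expectations are at most $C(1+S)/T$.

\smallskip\noindent
{\rm\bf (c)} If $a=b=1$, $\tau_0=1$, and $\tau_k=1/\sqrt N$ for $k\ge1$, both are at most $3C/(\sqrt N-1)$.
\end{theorem}

\begin{proof}
Let $H(x,u)=\nabla g(x)^\top\nabla f(u)$. By Assumption~\ref{a:oracle}, $h^{k+1}$ has conditional mean $\bar h^k=H(x^{k+1},u^k)$ and second moment at most $\sigma_J^2\sigma_s^2$. Since $z^k$ is a convex combination of $z^0,h^1,\dots,h^k$ with deterministic weights, $\Eb\|z^k\|^2\le M^2$. With \eqref{zd}, this gives
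\begin{equation}\label{moments}
\Eb\|d^k\|^2\le M^2/\beta^2,\qquad \Eb\|h^{k+1}-z^k\|^2\le4M^2 .
\end{equation}
All iterates are thus square integrable, and the expectations below are finite.

\smallskip\noindent
{\bf 1.} \emph{The bias.} By Assumption~\ref{a:smooth},
\[
\|H(x,u)-H(x',u')\|\le L_fL_{\nabla g}\|x-x'\|+\ell\|u-u'\|.
\]
As $\nabla F(x)=H(x,g(x))$, the gradient $\nabla F$ is $L$-Lipschitz, and for $t\in[0,1]$,
\begin{equation}\label{bias}
\|\nabla F(x^k+t\tau_kd^k)-\bar h^k\|\le\ell\|e^k\|+\big[(1-t)L_fL_{\nabla g}+t\,\ell L_g\big]\tau_k\|d^k\| .
\end{equation}

\smallskip\noindent
{\bf 2.} \emph{The two averages.} By \eqref{u}, Lemma~\ref{l:avg} applies to $w^k=e^k$ with $\lambda=b$, $\xi^{k+1}=G^{k+1}-g(x^{k+1})$, and
\[
v^k=\frac{1-b\tau_k}{b\tau_k}\big[g(x^k)-g(x^{k+1})\big].
\]
Here $\|v^k\|\le(L_g/b)\|d^k\|$, which proves \eqref{U}. By \eqref{z}, the lemma also applies to $w^k=z^k-\nabla F(x^k)$ with $\lambda=a$, $\xi^{k+1}=h^{k+1}-\bar h^k$, and
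\[
v^k=\frac{1-a\tau_k}{a\tau_k}\big[\nabla F(x^k)-\nabla F(x^{k+1})\big]+\big[\bar h^k-\nabla F(x^{k+1})\big].
\]
The first term has norm at most $(1/a-\tau_k)L\|d^k\|$. By \eqref{bias} with $t=1$, the second has norm at most $\ell\|e^k\|+\tau_kL\|d^k\|$. Hence $\|v^k\|\le(L/a)\|d^k\|+\ell\|e^k\|$, and \eqref{Z} follows once the term with $k=0$ is moved to the right.

\smallskip\noindent
{\bf 3.} \emph{The descent.} Integrating $\nabla F$ from $x^k$ to $x^{k+1}$ and using \eqref{bias}, we get
\[
F(x^{k+1})-F(x^k)\le\tau_k\langle\bar h^k,d^k\rangle+\ell\tau_k\|d^k\|\|e^k\|+\tfrac12L\tau_k^2\|d^k\|^2 .
\]
Sum over $k<N$ and take expectations. Because $\Eb\langle\bar h^k,d^k\rangle=\Eb\langle h^{k+1},d^k\rangle$, Lemma~\ref{l:path} bounds the first sum on the right. The second is at most $\ell\sqrt{DU}$ by the Cauchy--Schwarz inequality. With \eqref{moments} and $F(x^N)\ge F^*$, we obtain
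\begin{equation}\label{energy}
\beta D\le\Delta+\nu S+\ell\sqrt{DU}.
\end{equation}
By the arithmetic--geometric mean inequality and \eqref{U},
\[
\ell\sqrt{DU}\le\frac{bL_{\nabla f}}{2}\Big(\frac{L_g^2}{b^2}D+U\Big)
\le\frac{L_g^2L_{\nabla f}}{b}D+\frac{L_{\nabla f}}{2}\big(\|e^0\|^2+b^2\sigma_G^2S\big).
\]
This proves \eqref{D}. The constant $C$ results from substituting \eqref{D} into \eqref{U}, and both into \eqref{Z}.

Part (b) follows from Lemma~\ref{l:V} by averaging over $R$. In part (c), $S\le2$ and $T\ge\sqrt N-1$.
\end{proof}

The proof of the $\mathcal{O}(1/\varepsilon^2)$ sample complexity is now complete. The rest of this section only compares constants. The theorem of \cite{GRW} is phrased in terms of two auxiliary numbers $c$ and $\gamma$, and that form follows from the same inequalities.

\begin{corollary}\label{c:grw}
Let Assumptions \ref{a:oracle} and \ref{a:smooth} hold, let $\tau_0=1/a$, and let $0<2c<\gamma b$ satisfy
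\begin{equation}\label{grw}
2(a\beta-c)(\gamma b-2c)\ge L_g^2(aL_{\nabla f}+\gamma)^2 .
\end{equation}
Put $W_0=a\Delta+\frac\gamma2\|e^0\|^2$, $\sigma^2=a\nu+\frac\gamma2b^2\sigma_G^2$, and $K=2\max(L^2/a^2,\ell^2)$. Then
\begin{align*}
Z&\le\frac Kc\,(W_0+\sigma^2S)+a\sigma_J^2\sigma_s^2S,\\
\Eb V(x^R,z^R)&\le\frac1T\Big[\frac{K+\max(1,\beta^2)}{c}\,(W_0+\sigma^2S)+a\sigma_J^2\sigma_s^2S\Big],\\
\Eb\|g(x^R)-u^R\|^2&\le\frac{W_0+\sigma^2S}{cT}.
\end{align*}
In the setting of Theorem~\ref{t:main}(c), with $\beta=\big(\frac{(1+\alpha)^2}{\alpha}L_g^2+\frac\alpha4\big)L_{\nabla f}$ and $\alpha>0$, these bounds hold with $\gamma=4c=\alpha L_{\nabla f}$, and with $S$ and $T$ replaced by $2$ and $\sqrt N-1$.
\end{corollary}

\begin{proof}
Condition \eqref{grw} gives $2a\beta\gamma b>4a\gamma L_g^2L_{\nabla f}$. Thus $b\beta>2L_g^2L_{\nabla f}$, and Theorem~\ref{t:main} applies. Let $q=\gamma b/2-c>0$. Add $a$ times \eqref{energy} to $\gamma b/2$ times \eqref{U}, and use $a\ell\sqrt{DU}\le qU+a^2\ell^2D/(4q)$. The result is
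\[
\Big(a\beta-\frac{a^2\ell^2}{4q}-\frac{\gamma L_g^2}{2b}\Big)D+cU\le W_0+\sigma^2S .
\]
Since $1/(2b)\le\gamma/(4q)$, the two subtracted terms total at most $L_g^2(aL_{\nabla f}+\gamma)^2/(4q)\le a\beta-c$. Hence $c(D+U)\le W_0+\sigma^2S$, and the bounds follow from \eqref{Z} and Theorem~\ref{t:main}(b). The last choice of parameters satisfies \eqref{grw} with equality.
\end{proof}

Two remarks complete the comparison with \cite[Theorem~2]{GRW}. First, that theorem assumes $a\tau_k\le1/\sqrt2$ for $k\ge1$, which we do not need, and
\[
\sum_{i=k+1}^N\tau_i\Gamma_i\le\bar c\,\Gamma_{k+1},\qquad\text{where }\ \Gamma_k=\prod_{i=1}^{k-1}(1-a\tau_i).
\]
The sum on the left equals $(\Gamma_{k+1}-\Gamma_{N+1})/a$. So the condition always holds with $\bar c=1/a$, and no smaller value is possible unless the stepsizes are summable. Corollary~\ref{c:grw} corresponds to this value.\footnote{The factor $a\bar c$ that multiplies the bound on $Z$ in \cite{GRW} can be kept for summable stepsizes too. Let $B$ be the right side of \eqref{Z}, and let $Z_k$ be the partial sums of $Z$, with $Z_0=0$. Summing \eqref{onestep} up to index $k-1$ gives $\Eb\|z^k-\nabla F(x^k)\|^2\le a(B-Z_{k-1})$ for $1\le k\le N$. Thus $B-Z_k\ge(1-a\tau_k)(B-Z_{k-1})$, and $Z\le(1-\Gamma_{N+1})B\le a\bar cB$.}

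Secondly, $W_0$ is the initial value of the merit function of \cite{GRW}, and $K$ is at most the constant $\max(L_1,L_2)$ there. The bounds of Corollary~\ref{c:grw} are no larger than the corresponding ones of \cite{GRW}, once the printed statement is brought into agreement with its proof in the following respects.
\begin{itemize}
\item The conditions $\tau_0=1/a$, $b\tau_k\le1$, $x^k\in X$, and $2c<\gamma b$ are used in that proof but not listed in the theorem. The expectation in its part (a) has to be unconditional.
\item Its constant $\sigma^2$ needs the weights $a$ and $\gamma$ of the merit function in front of $L_{\nabla F}$ (our $L$) and $\sigma_G^2$, and it needs $M$ in place of $\sigma_J\sigma_s$ to cover the step $k=0$. It then exceeds our $\sigma^2$, because the constant $L_{\nabla\eta}$ in it is at least $1/\beta$.
\item In its part (c), the substitutions $4c=\alpha L_{\nabla f}$ and $S\le2$ give $L_{\nabla f}$ where $L_{\nabla F}$ is printed, and give the numerator $4(W_0+2\sigma^2)$ in the bound for $g(x^R)-u^R$.
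\end{itemize}
Some correction of the constants is unavoidable. In the setting of part (c), take $X=\{0\}$, $z^0=0$, $u^0=g(0)$, and let the $G^k$ have conditional variance exactly $\sigma_G^2$. Then $W_0=0$ and $\Eb\|e^{k+1}\|^2=(1-\tau_k)^2\Eb\|e^k\|^2+\tau_k^2\sigma_G^2$. By induction, $\Eb\|e^k\|^2\ge\sigma_G^2/(2\sqrt N)$ for $k\ge1$. The printed bound on $\Eb\|e^R\|^2$ is $(\sigma_G^2/2+\mathcal{O}(1))/(\alpha L(\sqrt N-1))$ as $\sigma_G\to\infty$, so it fails for $\alpha L=4$, $N\ge4$, and large $\sigma_G$.

\section{The Single-Level Case}

For minimizing $f$ over $X$, the authors of \cite{GRW} take $g(x)=x$ and $J^k=I$, and replace \eqref{u} by $u^k=x^k$. Their parameter-free rate for this variant needs no separate argument.

\begin{corollary}
Let Assumptions \ref{a:oracle} and \ref{a:smooth} hold for this variant, with $a=1$ and the stepsizes of Theorem~\ref{t:main}(c). Then, for every $\beta>0$,
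\[
\Eb V(x^R,z^R)\le\frac{1}{\sqrt N-1}\Big[\frac{\max(1,\beta^2)+2L_{\nabla f}^2}{\beta}\,(\Delta+2\nu)+2\sigma_s^2\Big].
\]
\end{corollary}

\begin{proof}
The derivations of \eqref{Z} and \eqref{energy} use neither \eqref{u} nor $\mu>0$. Now $U=0$, $L=L_{\nabla f}$, $\sigma_J=1$, and $S\le2$, so they give $\beta D\le\Delta+2\nu$ and $Z\le2L_{\nabla f}^2D+2\sigma_s^2$. Apply Lemma~\ref{l:V} and average over $R$.
\end{proof}

\section{Concluding Remarks}

The convergence rate of NASA follows from the optimality condition of a projection, the convexity of the squared norm, and the Cauchy--Schwarz inequality. Lemma~\ref{l:path} involves neither the objective nor the oracle. It therefore applies unchanged to other methods built on the updates \eqref{x}--\eqref{z}, such as the multi-level and bilevel methods of \cite{BGN,CXB,Rus21}.

\end{document}
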